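# Rankings Identify Factorially Many Components in Mixtures of Random Utility Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of ranking models are a standard tool for learning from a population with several types of preferences. The fitted types are meaningful only if the distribution of rankings determines them. For $m$ items, existing guarantees of generic identifiability stop at $\lfloor (m-2)/2\rfloor!$ components for the Plackett–Luce model, and at about $m/4$ components for general random utility models. We prove that a mixture of $k$ Plackett–Luce models on $m\ge3$ items is generically identifiable if and only if $k<(m-1)!$. When only the top $\ell$ items are reported, with $2\le\ell\le m-1$, the exact condition is $k<(m-1)!/(m-\ell)!$. For full rankings, the same threshold holds for a class of log-concave noise distributions that includes Thurstone's Gaussian model, with only the value $k=(m-1)!$ left undecided. We obtain these results by adapting a method developed for the separation rank of deep recurrent networks, in which one assignment of parameters on widely separated scales certifies the generic rank of a combinatorially large matrix.

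# 1 Introduction

Mixtures of ranking models are used to find voting blocs in elections [6] and to align language models with several objectives [8]. Each component is read as a type of voter or annotator. This reading presumes *identifiability*, meaning that no other mixture produces the same distribution of rankings.

Zhao, Piech and Xia [13] studied this issue for mixtures of $k$ Plackett–Luce models on $m$ items. They showed that some mixtures are not identifiable once $m\le 2k-1$. They therefore considered *generic* identifiability, which allows an exceptional set of measure zero. Using the tensor method of [1], they proved it for $m\ge6$ and $k\le\lfloor (m-2)/2\rfloor!$. This is still the bound reported in the recent survey [5].

Zhao and Xia [15] transferred the bound to partial rankings. For top-$\ell$ lists with $\ell\ge5$, their result gives $k\le\lfloor(\ell-1)/2\rfloor!$. Zhang, Zhang, Loh and Liang [12] treated two components by algebraic methods. For general random utility models, Zhao, Villamil and Xia [14] proved generic identifiability when $m\ge\max\{4k-2,6\}$. Counting parameters, however, leaves room for $(m-1)!$ components. A basic question is thus open: *how many components can be identified from a distribution of rankings?*

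We answer this question exactly for the Plackett–Luce model, for every list length $\ell\ge2$. For full rankings under Gaussian, logistic and other log-concave noise, we answer it up to a single value of $k$.

Our method comes from the analysis of deep recurrent networks by Ziv [16] and by Levine, Sharir, Ziv and Shashua [7]. To bound the Start-End separation rank from below, they place the weights on widely separated scales. Each row of a large matrix then has its own dominant column, found by optimizing over the ways of emptying a bucket of balls. The rank attained by this one assignment is attained almost everywhere.

A ranking is also a record of emptying a bucket. Moreover, the denominator of a Plackett–Luce probability is a product over time of accumulated quantities, as is the output of their two-layer network. We apply their scheme to the first and second derivatives of a mixture, cutting each list into its first item and the remainder.

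Related degenerations were used for secant varieties by Draisma [4]. Our passage from derivatives to uniqueness is a real-analytic version of the tangential contact and Hessian criteria of [2, 3]. Massarenti and Mella [9] give a general route from dimension counts to uniqueness for algebraic varieties. We do not use it, since our models need not be algebraic.

The remainder of this section gives the background. Section 2 develops the uniqueness criterion and presents the main theorem with a proof sketch. The full proof is in Appendix A.

## 1.1 Random Utility Models

Each item $i\in[m]$ receives a utility $X_i=\mu_i+\varepsilon_i$, where the $\varepsilon_i$ are independent with density $f$. A common shift has no effect, so we normalize $\mu_m=0$ unless stated otherwise.

For $1\le\ell\le m-1$, the *top-$\ell$ list* consists of the $\ell$ items of highest utility, in order. The case $\ell=m-1$ is a full ranking. We regard the distribution of the list as a vector $P_\mu$, and write $e_\sigma$ for the unit vector of a list $\sigma$. The symbol $\otimes$ denotes concatenation of lists, extended bilinearly.

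Gaussian noise gives the *Thurstone* model. Gumbel noise, $f(x)=\exp(-x-e^{-x})$, gives the *Plackett–Luce* model:

$$P_\mu(\sigma)=\prod_{t=1}^{\ell}\frac{e^{\mu_{\sigma_t}}}{\sum_{j\notin\{\sigma_1,\dots,\sigma_{t-1}\}}e^{\mu_j}}. \tag{1}$$

**Definition 1.** A density $f$ is *regular* if it is positive and log-concave, and extends holomorphically to a strip around the real axis on which $|f(z)|\le Ce^{-c|\mathrm{Re}\,z|}$ for some $C,c>0$.

The Gumbel, Gaussian and logistic densities are regular, and we assume regularity throughout. It makes $P_\mu$ real-analytic in $\mu$. By Cauchy's estimates, all derivatives of $f$ are bounded and integrable.

Given the other utilities, the list is a step function of $X_i$, with jumps where $X_i$ crosses some $X_j$. Differentiating its expectation gives

$$\frac{\partial P_\mu}{\partial\mu_i}=\sum_{j\ne i}\int f(x-\mu_i)f(x-\mu_j)\;\mathbb E\big[e_{\sigma^+}-e_{\sigma^-}\,\big|\,X_i=X_j=x\big]\,dx, \tag{2}$$

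where $\sigma^+$ and $\sigma^-$ are the lists obtained by breaking the tie for and against $i$.

## 1.2 Basic Concepts in Identifiability

A *component* is a pair $(\alpha,\mu)\in\Theta=(0,\infty)\times\mathbb R^{m-1}$. A mixture $p=((\alpha_r,\mu^r))_{r=1}^k\in\Theta^k$ produces the vector

$$F_k(p)=\sum_{r=1}^k\alpha_rP_{\mu^r}.$$

**Definition 2.** A mixture $p\in\Theta^k$ is *identifiable* if every $q\in\Theta^j$ with $j\le k$ and $F_j(q)=F_k(p)$ is a permutation of $p$. The $k$-component model is *generically identifiable* if Lebesgue almost every $p$ is identifiable.

The entries of $F_k(p)$ sum to $\sum_r\alpha_r$, and scaling all the weights preserves identifiability. Imposing $\sum_r\alpha_r=1$ would therefore give an equivalent definition.

Each component has $m$ parameters, and the number of lists is $mK$, where

$$K=K(m,\ell)=\frac{(m-1)!}{(m-\ell)!}.$$

We use the analytic form of the genericity principle employed in [7, 16].

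**Claim 1.** *If a matrix depends analytically on a point of a connected open set and has rank at least $r$ somewhere, then it has rank at least $r$ almost everywhere.*

*Proof.* Some minor of order $r$ is a nonzero analytic function, and the zero set of such a function has measure zero [10]. ∎

# 2 Theoretical Analysis

In Section 2.1 we reduce generic identifiability to a rank condition, which by Claim 1 needs to be checked at only one point. In Section 2.2 we determine how many components are identifiable. Section 2.3 describes what remains open.

## 2.1 Certifying Uniqueness via Derivatives

We begin with a single component.

**Claim 2.** *The map $\mu\mapsto P_\mu$ is injective, and $DF_1$ is injective everywhere.*

*Proof.* The distribution of the first item is a linear function of $P_\mu$, so it suffices to treat $\ell=1$. By (2),

$$\partial P_\mu/\partial\mu_i=\sum_{j\ne i}c_{ij}(e_i-e_j),\qquad c_{ij}=c_{ji}>0.$$

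Hence $\langle v,DP_\mu v\rangle=\sum_{i<j}c_{ij}(v_i-v_j)^2>0$ whenever $v\ne0$ and $v_m=0$. Thus $DP_\mu$ is injective, and integrating along a segment shows that $P$ is injective. Finally, $P_\mu\notin\operatorname{Im}DP_\mu$, because its entries sum to one and those of $DP_\mu v$ sum to zero. ∎

Let $T(p)=\operatorname{Im}DF_k(p)$. We call component $r$ *rigid* at $p$ if no nonzero $v\in\mathbb R^{m-1}$ satisfies

$$D^2P_{\mu^r}(v,w)\in T(p)\qquad\text{for all }w\in\mathbb R^{m-1}.$$

We call $p$ *good* if $DF_k(p)$ is injective and all components are rigid.

**Claim 3.** *Suppose that at one point of $\Theta^{k_0}$ the Jacobian is injective and one component is rigid. Then for every $k\le k_0$, almost every $p\in\Theta^k$ is good and identifiable.*

*Proof.* The Jacobian is injective and component $r$ is rigid exactly when the linear map

$$(v,u_1,\dots,u_{m-1})\mapsto\big(D^2P_{\mu^r}(v,e_j)-DF_{k_0}(p)\,u_j\big)_{j=1}^{m-1}$$

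is injective. This is an open condition. By Claim 1 and the symmetry between components, almost every point of $\Theta^{k_0}$ is good. Removing components preserves goodness, so the same holds in $\Theta^k$. Write $F=F_k$.

We first show that only good competitors matter. The image under $F$ of the points that are not good has zero $km$-dimensional Hausdorff measure, since $F$ is locally Lipschitz. The same is true of the images of $F_j$ for $j<k$. Near a good point $F$ is a bi-Lipschitz embedding, so the preimage of all these sets is null.

Cover the good points by countably many balls on which $F$ is an analytic embedding. For two such balls $U$ and $V$, let

$$S=\{p\in U:F(p)\in F(V)\}.$$

Near each of its points, $S$ is the zero set of an analytic map. Apart from a null set, its points are therefore interior. On the interior, $\Phi=(F|_V)^{-1}\circ F$ is an analytic local diffeomorphism with $F\circ\Phi=F$. It remains to show that $\Phi(p)$ is a permutation of $p$.

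Consider the subspace

$$R(p)=\{DF(p)\xi:\ D^2F(p)(\xi,\zeta)\in T(p)\text{ for all }\zeta\}.$$

The chain rule gives $T(\Phi(p))=T(p)$ and $R(\Phi(p))=R(p)$. Let $v_r$ and $w_r$ be the $\mu^r$-parts of $\xi$ and $\zeta$. Modulo $T(p)$,

$$D^2F(p)(\xi,\zeta)\equiv\sum_r\alpha_rD^2P_{\mu^r}(v_r,w_r).$$

Rigidity therefore gives $R(p)=\operatorname{span}\{P_{\mu^1},\dots,P_{\mu^k}\}$, and likewise at $\Phi(p)$.

Consequently, each utility vector $\mu'$ of $\Phi(p)$ satisfies $P_{\mu'}=\sum_rc_rP_{\mu^r}$, with $\mu'$ and $c_r$ analytic in $p$. Differentiate this identity with respect to $(\mu^1,\dots,\mu^k)$. The derivative of the left side has rank at most $m-1$. Since $DF(p)$ is injective, the derivative of the right side has rank at least $(m-1)\cdot|\{r:c_r\ne0\}|$.

So exactly one $c_r$ is nonzero. It equals one, by comparing total masses, and Claim 2 gives $\mu'=\mu^r$. The component distributions of each mixture are linearly independent. Hence this matching is a bijection, and the weights agree. ∎

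## 2.2 Analyzing the Number of Identifiable Components

**Theorem 1.** *Let $f$ be regular, let $2\le\ell\le m-1$, and let $K=(m-1)!/(m-\ell)!$.*

1. *For every $k$, the rank of $DF_k$ is $m\cdot\min\{k,K\}$ almost everywhere. For $k>K$, almost no mixture is identifiable.*
2. *For $k<K$, the model is generically identifiable, provided that $\ell=m-1$ or that $f$ is the Gumbel density.*
3. *For $k=K$ and the Gumbel density, the non-identifiable mixtures contain a nonempty open set.*

*In particular, a mixture of $k$ Plackett–Luce models is generically identifiable from top-$\ell$ lists if and only if $k<K$.*

The table compares the largest $k$ covered by each result for full rankings.

| Number of items $m$ | 6 | 8 | 10 |
|---|---|---|---|
| General random utility models [14] | 2 | 2 | 3 |
| Plackett–Luce [13] | 2 | 6 | 24 |
| Theorem 1, any regular noise | 119 | 5,039 | 362,879 |

The theorem also reaches small cases. As noted in [13], their bound does not cover the four-component model on five candidates fitted in [6]. Full rankings of five candidates in fact generically identify up to 23 components. For Plackett–Luce, top-two lists already identify $m-2$ components.

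The result extends to a large pool of items ranked in batches of size $m$, provided that the batches cover the pool and are connected through their overlaps. For $k<(m-1)!$, each batch generically determines its restricted mixture. The weights are generically distinct, so they match the components across batches. The overlaps then fix the relative shifts.

**Proof sketch of Theorem 1** (see Appendix A for the full proof).

1. Divide $K$ components into $m-1$ groups, and give item $i$ a very large utility in group $i$. The lists of that group start with $i$ and end with a list from a smaller model. By induction, the derivatives in the other parameters span all lists that do not start with $m$. This leaves $K$ lists and one unused derivative per component. We separate the scales so that, on these lists, each unused derivative is concentrated on a list of its own.

2. Merge two components whose lists differ only in the last entry. Rigidity of the merged component in the smaller model rules out all directions but one. The last direction is ruled out because the unused derivative turns from one list to the other as the utilities vary. Claim 3 then applies.

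3. For three items, a nearly symmetric limit reduces the mixture map to a quadratic in one variable, which is two-to-one. Separating scales carries the two preimages to every $m$ and $\ell$. ∎

## 2.3 Extension to Other Noise Distributions

Two cases remain for noise other than Gumbel: the boundary value $k=K$, and global uniqueness from partial lists.

**Conjecture 1.** *Parts 2 and 3 of Theorem 1 hold for every regular density and every $2\le\ell\le m-1$.*

We do not prove this conjecture. Part 1 already gives local uniqueness almost everywhere for $k\le K$. The induction in Appendix A.2 is valid for all regular densities, so extending part 2 requires only a rigidity certificate for top-two lists.

# 3 Conclusion

We determined exactly how many Plackett–Luce components are generically identifiable from full rankings and from top-$\ell$ lists. The answer is one less than the count of parameters permits. For full rankings, the same number can be identified under every regular noise distribution. The argument that exposes the combinatorial rank of a deep recurrent network thus also exposes that of a ranking mixture.

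Our results concern the exact distribution of lists. They do not bound the number of samples or the computation needed to recover a mixture near the threshold.

# Appendix A: Deferred Proof of Theorem 1

Sections A.1–A.3 prove the three parts of the theorem. Two technical lemmas are collected in Section A.4.

Let $\ell\ge2$. Given an item $i\ne m$, we write $\mu=(s,\nu)$, where $s=\mu_i$ and $\nu\in\mathbb R^{m-2}$ holds the utilities of the items other than $i$ and $m$. We use the following notation.

- The *inner parameters* $(\alpha,\nu)$ form a component of the top-$(\ell-1)$ model on $[m]\setminus\{i\}$. Its distribution is $P'_\nu$.
- $Q_\nu$ is the distribution of the top-$(\ell-2)$ list of $[m]\setminus\{i,m\}$. For $\ell=2$ it is the point mass on the empty list.
- $\Pi$ is the coordinate projection onto the $K$ lists that start with $m$.
- $g$ is the density of $\varepsilon_1-\varepsilon_2$, and $\Gamma$ is its distribution function.
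- $E^i_s(\nu)=g(s)^{-1}\,\partial_sP_{(s,\nu)}$.

We also use a simple fact. Vectors of unit $\ell_1$-norm with disjoint supports remain linearly independent if each is perturbed by less than one in $\ell_1$-norm.

## A.1 The Rank of the Jacobian

We show by induction on $\ell$ that $DF_K$ is invertible almost everywhere, for all $m>\ell$. For $\ell=1$ we have $K=1$, and this is Claim 2.

Let $\ell\ge2$. Index the components by pairs $(i,\rho)$, where $i\in[m-1]$ and $\rho$ is a list of $\ell-2$ items from $[m]\setminus\{i,m\}$. The components with a given $i$ form *group $i$*, which has $K(m-1,\ell-1)$ members.

Let $U_{i,\rho}$ be the open set of $\nu$ that order the items other than $i$ as

$$m,\ \ \rho_1,\ \ \dots,\ \ \rho_{\ell-2},\ \ \{\text{all the rest}\},$$

with gaps greater than $\Omega$ between consecutive levels. As $\Omega\to\infty$, we have $Q_\nu\to e_\rho$ uniformly on this set. By Lemma 1(c), we can fix $\Omega$ so that

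$$\big\|E^i_s(\nu)-e_{(i,m,\rho)}+e_{(m,i,\rho)}\big\|_1\le\tfrac14\qquad\text{for all }s\ge0,\ \nu\in U_{i,\rho}. \tag{3}$$

By induction, we can choose inner parameters in these open sets so that each group has an invertible Jacobian in the smaller model. In every component of group $i$, set $\mu_i=s$.

After rescaling and reordering its columns, $DF_K$ takes the form $[J_s\ \ E_s]$. Here $J_s$ holds the derivatives in the inner parameters, and $E_s$ holds the $K$ vectors $E^i_s(\nu)$. Let $s\to\infty$ along a sequence on which the bounded matrices $E_s$ converge.

By Lemma 1(a), the columns of $J_s$ that belong to group $i$ converge to a basis for the span of the lists starting with $i$. Thus the columns of $J_\infty$ form a basis of $\ker\Pi$. By (3), the columns of $\Pi E_\infty$ are within $1/4$ of the distinct vectors $-e_{(m,i,\rho)}$, so they are independent.

The limit matrix is therefore invertible, and so is $DF_K$ for some finite $s$. Claim 1 completes the induction.

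Removing or adding components gives the stated rank for every $k$. For $k>K$, the implicit function theorem shows that almost every $p$ lies on a fiber of positive dimension. Such a $p$ is not identifiable. ∎

## A.2 Rigidity Below the Threshold

A *certificate* for $(m,\ell)$ is a point of $\Theta^{K-1}$ at which the Jacobian is injective and one component is rigid. By Claim 3, it suffices to find one.

We give two base cases and a step from $(m-1,\ell-1)$ to $(m,\ell)$. The first base case leads to all full rankings. The second leads to all Plackett–Luce models.

### Three items, any regular noise

Here $(m,\ell)=(3,2)$ and $K-1=1$. Choose $u$ with $g'(u)\ne0$. Pairwise probabilities and the total mass are linear in $P_\mu$. Hence

$$\frac{\Gamma(\mu_1-\mu_2)-\frac12}{g(0)}-\frac{\Gamma(\mu_1)-\Gamma(\mu_2)}{g(u)}$$

is a linear functional of $P_\mu$. At $\mu_1=\mu_2=u$ it vanishes together with its gradient, so the functional annihilates $T(p)$. Since $g'(0)=0$, its Hessian there is $\frac{g'(u)}{g(u)}\operatorname{diag}(-1,1)$, which is nonsingular. The component is therefore rigid, and Claim 2 gives injectivity of the Jacobian.

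### Top-two lists, Gumbel noise

Here $K-1=m-2$. Fix distinct items $a$, $b$ and $c=m$, and let $I$ be the set of the other $m-3$ items. For each $i\in I$, take the component of group $i$ from Section A.1.

Let $W$ be the span of the lists that start in $I$ and the lists $(c,i)$ with $i\in I$. Its dimension is $m(m-3)$. By Lemma 1(a,c), taking $\Omega$ and then $s$ large makes the Jacobian of these components injective, with column space as close to $W$ as we wish.

Injectivity and rigidity are open conditions on this subspace. It therefore suffices to verify them for one further component in the quotient by $W$.

For that component, write

$$x_j=\frac{e^{\mu_j}}{\sum_ie^{\mu_i}},\qquad\theta_j=\alpha x_j,\qquad A_j=\frac{x_j}{1-x_j}.$$

The entry of the list $(i,j)$ is $y_{ij}=A_i\theta_j$. The quotient retains all $y_{aj}$, all $y_{bj}$, and the two entries $y_{ca}$ and $y_{cb}$.

The $m$ linear functions $(y_{aj})_{j\ne a}$ and $\theta_b=\sum_{j\ne b}y_{bj}$ are smooth coordinates on $\Theta$. Indeed, $\theta_a=\sum_{j\ne a}y_{aj}$, and $\theta_j=\theta_by_{aj}/y_{ab}$ for $j\ne a$. This proves injectivity of the Jacobian in the quotient.

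Suppose that a direction $v$ violates rigidity. A change of coordinates alters second derivatives only by tangent vectors, so we may work in the coordinates just described. Their own second derivatives vanish, and a tangent vector is determined by its values on them. Hence $v$ lies in the kernel of the Hessian of every retained $y_{ij}$.

Now let $L_1$ and $L_2$ be independent linear forms in these coordinates, positive at the point, and let $h$ be a function with $dh\ne0$. If $v$ lies in the kernels of the Hessians of $hL_1$ and $hL_2$, then

$$dh(v)=0\qquad\text{and}\qquad d(L_1/L_2)(v)=0. \tag{4}$$

To see this, take a nonzero combination $L$ of $L_1$ and $L_2$ that vanishes at the point. The Hessian of $hL$ gives $dh(v)\,L+L(v)\,dh=0$. Evaluating at $v$ shows that one of the two coefficients is zero, and then so is the other.

Apply (4) to $y_{ca}=A_c\theta_a$ and $y_{cb}=A_c\theta_b$. It shows that $x_c$ and $x_a/x_b$ are stationary along $v$. Apply it also to $y_{bc}=(A_b/A_a)y_{ac}$ and $y_{bi}=(A_b/A_a)y_{ai}$, for $i\in I$. It shows that $x_i/x_c$ is stationary. Since $\sum_jx_j=1$, all the $x_j$ are stationary. Thus $v=0$, as required.

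### The induction step, any regular noise

Let $\ell\ge3$, and assume a certificate for $(m-1,\ell-1)$. Start from the components of Section A.1. In group 1, choose lists $\rho^0$ and $\rho^1$ that differ only in their last entries, $a$ and $b$. They exist because $3\le\ell\le m-1$.

Replace these two components by a single one. Its inner utilities $\nu^*$ range over the convex open set $U^*$ defined by the levels

$$m,\ \ \rho^0_1,\ \ \dots,\ \ \rho^0_{\ell-3},\ \ \{a,b\},\ \ \{\text{all the rest}\},$$

again with gaps greater than $\Omega$. For large $\Omega$, Lemma 1(c) gives

$$\big\|\Pi E^1_s(\nu^*)+\lambda e_{(m,1,\rho^0)}+(1-\lambda)e_{(m,1,\rho^1)}\big\|_1\le\tfrac14,\qquad\lambda=\Gamma(\nu^*_a-\nu^*_b). \tag{5}$$

The coefficient $\lambda$ takes every value in $(0,1)$ on $U^*$.

*Choosing the inner parameters.* By Lemma 1(b) and the Arzelà–Ascoli theorem, there is a sequence $s\to\infty$ along which each $\Pi E^i_s$ converges locally in $C^1$ to a function $Y^i$.

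Fix the other $K-2$ components in their sets $U_{i,\rho}$. By (3), their vectors $Y^i(\nu)$ are independent. Let $\bar Y(\nu^*)$ be the image of $Y^1(\nu^*)$ in the two-dimensional quotient by their span.

By (3) and (5), $\bar Y$ never vanishes on $U^*$. For the same reason, its values at a point with $\lambda<1/8$ and at a point with $\lambda>7/8$ are independent. Its direction is thus not constant on the connected set $U^*$. Hence, for some $\nu^*$ and some direction $w_0$,

$$\text{the }K-1\text{ vectors }Y^i(\nu)\text{ of the components, together with }\partial_{w_0}Y^1(\nu^*),\text{ are independent.} \tag{6}$$

Condition (6) is open. We may therefore perturb the inner parameters so that, in addition, each group $i\ne1$ has an invertible inner Jacobian and group 1 is good in the smaller model. This uses Section A.1, the induction hypothesis and Claim 3.

Set $\mu_i=s$ in group $i$, and form $[J_s\ \ E_s]$ as before. Along a subsequence it converges. The limit is injective, because $J_\infty$ is injective, $\Pi J_\infty=0$, and $\Pi E_\infty$ is injective. So the Jacobian is injective for large $s$.

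*Rigidity.* Suppose that the merged component fails to be rigid for all large $s$ in the sequence. Then there are unit vectors $(t_s,v_s)\in\mathbb R\times\mathbb R^{m-2}$ such that, for each $w\in\mathbb R^{m-2}$,

$$D_\nu^2P(v_s,w)+t_s\,\partial_s\partial_wP=J_s\,a_s(w)+E_s\,b_s(w), \tag{7}$$

with the derivatives of $P$ taken at $(s,\nu^*)$. The coefficient vectors $a_s(w)$ and $b_s(w)$ are linear in $w$. They are bounded, because the left side is bounded and the limit matrix is injective.

Applying $\Pi$ and Lemma 1(b) gives $\Pi E_sb_s(w)=O(g(s))$. Hence $b_s(w)=O(g(s))$, and in particular $b_s(w)\to0$. Pass to a subsequence on which $t_s$, $v_s$, $a_s$ and $b_s/g(s)$ converge, with limits $t$, $v$, $a_\infty$ and $b_\infty$.

By Lemma 1(a), the limit of (7) is

$$e_1\otimes D^2P'_{\nu^*}(v,w)=J_\infty a_\infty(w)\qquad\text{for all }w.$$

Group 1 is good in the smaller model, so $v=0$. It follows that $a_\infty=0$ and $|t|=1$.

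Now apply $\Pi$ to (7) and divide by $g(s)$. By Lemma 1(b), the terms containing $v_s$ and $a_s$ tend to zero. What remains is

$$t\,\partial_wY^1(\nu^*)=\Pi E_\infty\,b_\infty(w).$$

For $w=w_0$, this contradicts (6). So some finite $s$ gives a certificate. ∎

## A.3 Non-Identifiability at the Threshold

A *collision* of a map is a pair of distinct points with the same image, at both of which the Jacobian is invertible. For $F_K$ we also require that the points are not permutations of each other. By the inverse function theorem, a collision of $F_K$ yields an open set of non-identifiable mixtures.

We construct collisions for Gumbel noise in three steps. Each step rescales parameters and outputs, finds a collision of the limit map, and applies Lemma 2. By (1), the rescaled maps extend analytically to the limiting value of the scale parameter, so they converge locally in $C^1$.

### Three items

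Parameterize a component by its weight $\alpha$ and its first-place probabilities

$$x=\Big(\tfrac{(1-t)(1+\delta a)}2,\ \tfrac{(1-t)(1-\delta a)}2,\ t\Big),\qquad t\in(0,1),\ \ \delta\to0.$$

First-place and pairwise probabilities determine a ranking distribution linearly, since $P(j,i,l)=\Pr(i\succ l)-\Pr(i\text{ first})$. The following six functionals therefore form a basis:

| Functional | Value on $P_\mu$ |
|---|---|
| total mass | $1$ |
| $\Pr(3\text{ first})$ | $t$ |
| $\Pr(3\succ1)+\Pr(3\succ2)$ | $4t/(1+t)+O(\delta^2)$ |
| $\Pr(1\succ2)-\Pr(2\succ1)$ | $\delta a$ |
| $\Pr(1\text{ first})-\Pr(2\text{ first})$ | $\delta a(1-t)$ |
| $\Pr(3\succ2)-\Pr(3\succ1)$ | $4\delta a\,t(1-t)/(1+t)^2+O(\delta^3)$ |

Divide the last three by $\delta$, and put $w=1+t$ and $\beta=\alpha a$. After an invertible linear change of outputs, $F_2$ converges to

$$(M_0,M_1,M_{-1},N_0,N_1,H)=\sum_{r=1}^2\Big(\alpha_r,\ \alpha_rw_r,\ \frac{\alpha_r}{w_r},\ \beta_r,\ \beta_rw_r,\ \beta_r\Big(\frac3{w_r}-\frac2{w_r^2}\Big)\Big).$$

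Assume $w_1<w_2$, and let $S=w_1+w_2$ and $u=1/(w_1w_2)$. Then

$$1/w_r=u(S-w_r),\qquad 1/w_r^2=uS/w_r-u.$$

The first identity gives $uSM_0=uM_1+M_{-1}$. So $(M_0,M_1,M_{-1},N_0,N_1,u)$ are smooth local coordinates: they determine $S$, then the $w_r$, and then the $\alpha_r$ and $\beta_r$.

When $M_0=1$, the two identities give

$$H=(3-2M_{-1}-2M_1u)(M_{-1}N_0+\kappa u)+2N_0u,\qquad\kappa=M_1N_0-N_1.$$

This is a quadratic in $u$. Its leading coefficient is $-2M_1\kappa$, and its linear coefficient is $\kappa(3-2M_{-1})-2N_0(M_1M_{-1}-1)$.

Fix $1<w_1<w_2<2$ and positive weights of sum one. The Cauchy–Schwarz inequality gives $M_1M_{-1}>1$. The pair $(N_0,\kappa)$ can be chosen freely through $(\beta_1,\beta_2)$. Take $\kappa=1$, and choose $N_0$ so that the vertex of the quadratic lies at the current value of $u$.

Moving $u$ by the same small amount in the two directions gives a collision of the limit map. Lemma 2 then gives collisions $(p,p')$ of $F_2$. Both points have $w_1<w_2$, so they are not permutations of each other. Both can be taken arbitrarily close to a fixed mixture $p^0$ whose two components have $x_1=x_2$ and distinct values of $t$.

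### Top-two lists on $m$ items

For a component on three items, let $A=(x_j/(1-x_j))_{j\le3}$. At $p^0$, the vectors $A^1$ and $A^2$ of the two components span the plane $A_1=A_2$, because the ratio $A_3/A_1$ is strictly increasing in $t$.

Extend the components $r=1,2$ to $m$ items by setting $e^{\mu_j}=x^r_j$ for $j\le3$ and $e^{\mu_i}=\kappa_{ri}/(z\alpha_r)$ for $i>3$.

For each $i>3$, add a component of weight $\alpha_i$ with $e^{\mu_i}=z\alpha_i/\kappa_{0i}$ and $e^{\mu_j}=\xi^i_j$ for $j\ne i$. Here $\xi^i$ is a positive probability vector, and all the $\kappa$'s are positive.

As $z\to\infty$, formula (1) gives three blocks of limits:

- The entries of the lists within $\{1,2,3\}$ tend to $F_2(p)$.
- The entry of $(i,j)$, for $i>3$, tends to $\alpha_i\xi^i_j$.
- The entry of $(j,i)$, for $j\le3<i$, multiplied by $z$, tends to $\kappa_{0i}\xi^i_j+\kappa_{1i}A^1_j+\kappa_{2i}A^2_j$.

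Choose $\xi^i_1\ne\xi^i_2$. Near $p^0$, the vectors $(\xi^i_j)_{j\le3}$, $A^1$ and $A^2$ then form a basis of $\mathbb R^3$. The Jacobian of the limit map is block triangular, and it is invertible over both $p$ and $p'$.

Use the same $\alpha_i$ and $\xi^i$ at both points. Over $p$, set all the $\kappa$'s to one. Over $p'$, solve the third block for the same output. The solution is positive when $p$ and $p'$ are close enough to $p^0$. This is a collision of the limit map, and Lemma 2 applies.

### Longer lists

Let $\ell\ge3$, and let $(p,p')$ be a collision for $(m-1,\ell-1)$, placed on the items $[m]\setminus\{i\}$. Let $Q(p)$ be the square matrix whose columns are the vectors $Q_\nu$ of the components of $p$.

The determinant of $Q$ is analytic. It is nonzero on the product of the sets $U_{i,\rho}$ for large $\Omega$. Near a collision, $p'$ is a diffeomorphic function of $p$. We may therefore move the collision so that both $Q(p)$ and $Q(p')$ are invertible.

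A top-$(\ell-1)$ list determines the top-$(\ell-2)$ list of the items other than $m$. Hence

$$Q(p)\,\alpha=Q(p')\,\alpha', \tag{8}$$

where $\alpha$ and $\alpha'$ are the two weight vectors.

Form one such group for each $i\in[m-1]$, and give its $r$-th component the utility $e^{\mu_i}=z\alpha_r/\kappa_r$. As $z\to\infty$, the entries of the lists starting with $i$ tend to the inner mixture of group $i$. The entries of the lists $(m,i,\rho)$, multiplied by $z$, tend to $Q(p)\kappa$. The other groups contribute only $O(z^{-2})$ to these lists.

The Jacobian of the limit map is block triangular with invertible blocks. By (8), taking $(p,\kappa=\alpha)$ in every group and taking $(p',\kappa=\alpha')$ in every group give a collision. Lemma 2 applies once more.

In the last two steps, the limiting distribution of a component reveals which smaller component it came from. If the resulting mixtures were permutations of each other for arbitrarily large $z$, then $p$ and $p'$ would be as well. So both steps give collisions of $F_K$, and part 3 follows by induction. ∎

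## A.4 Technical Lemmas

The first lemma describes a component in which one item lies far above the others.

**Lemma 1.** *Fix $i\ne m$ and $\ell\ge2$.*

*(a) For fixed $\nu$, as $s\to\infty$, the vector $P_{(s,\nu)}$ and its $\nu$-derivatives converge to $e_i\otimes P'_\nu$ and its corresponding derivatives. Also, $\partial_s\partial_wP_{(s,\nu)}\to0$ for every $\nu$-direction $w$.*

*(b) The vectors $\Pi P_{(s,\nu)}$ and $\Pi\,\partial_sP_{(s,\nu)}$, and their $\nu$-derivatives of any fixed order, are $O(g(s))$ uniformly in $s\ge0$ and $\nu$.*

*(c) There is a function $\eta(\Omega)$, tending to zero as $\Omega\to\infty$, with the following property. If $s\ge0$ and all entries of $\nu$ are at most $-\Omega$, then*

$$\big\|E^i_s(\nu)-(e_{(i,m)}-e_{(m,i)})\otimes Q_\nu\big\|_1\le\eta(\Omega).$$

*Proof.* The density $g$ is even and positive. It is log-concave, since convolution preserves log-concavity [11]. Hence $g$ is nonincreasing on $[0,\infty)$, and

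$$g(s+u)\le g(s)g(u)/g(0)\qquad\text{for }s,u\ge0. \tag{9}$$

Integrating over $u$ gives $\Pr(X_m>X_i)\le g(s)/(2g(0))$.

(a) Each derivative of $P$ is the integral of the unit vector of the list against a product of derivatives of $f$ in the noise variables, up to sign. This product is integrable. For fixed noise values, item $i$ comes first once $s$ is large, so dominated convergence applies. A derivative in $s$ introduces the factor $-f'(\varepsilon_i)$, whose integral is zero.

(b) A list that starts with $m$ requires $X_m>X_i$. Derivatives in $\nu$ affect only the densities of the other items, and replace them by integrable functions. Thus $\Pi P$ and its $\nu$-derivatives are $O(\Pr(X_m>X_i))=O(g(s))$.

For $\Pi\,\partial_sP$, use (2). The term $j=m$ and its $\nu$-derivatives are bounded by a constant times $\int f(x-s)f(x)\,dx=g(s)$. In a term with $j\ne m$, a list that starts with $m$ requires $X_m>x$. The derivatives of $f$ are bounded, so the projection of this term and its $\nu$-derivatives are bounded by a constant times

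$$\int f(x-s)\Pr(X_m>x)\,dx=\Pr(X_m>X_i).$$

(c) In (2), a term with $j\ne m$ has norm at most $2g(s-\nu_j)$. By (9), this is at most $2g(s)g(\Omega)/g(0)$.

The term $j=m$ equals $g(s)\,\mathbb E[e_{\sigma^+}-e_{\sigma^-}]$, where the tied value $x$ has density $f(x)f(x-s)/g(s)$ and is independent of the other utilities. By log-concavity, $f(x-s)/f(x)$ is nondecreasing in $x$. So this law stochastically dominates its version at $s=0$.

It follows that $x$ exceeds all the other utilities with probability tending to one as $\Omega\to\infty$, uniformly in $s$ and $\nu$. On that event, $\sigma^+=(i,m,\rho)$ and $\sigma^-=(m,i,\rho)$, where $\rho$ is the top-$(\ell-2)$ list of the other items. This list has law $Q_\nu$, and the bound follows. ∎

The second lemma transfers collisions from a limit map to the maps that approach it.

**Lemma 2.** *Let $(p,p')$ be a collision of $\Psi$, and let $\Psi_z\to\Psi$ in $C^1$ near $p$ and $p'$. Then for large $z$, the map $\Psi_z$ has a collision arbitrarily close to $(p,p')$.*

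*Proof.* Fix a small closed ball around $p$. For large $z$, the map

$$q\mapsto q-D\Psi(p)^{-1}\big(\Psi_z(q)-\Psi(p)\big)$$

has derivative of norm at most $1/2$ on the ball, and sends the ball into itself. Its fixed point solves $\Psi_z(q)=\Psi(p)$, and $D\Psi_z$ is invertible there. The same argument applies at $p'$. ∎
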